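# Learning Supervised PageRank to Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-convex loss-minimization problem of Supervised PageRank. The known methods either reach a stationary point or assume that the loss is locally convex. We show that the loss of the globally optimal model can be attained without any such assumption. The main tool is an exact formula that writes every Supervised PageRank vector as a mixture of PageRank vectors at random *complex* parameters, drawn from one fixed distribution. It gives a method that comes within $\varepsilon$ of the global optimum after $O(1/\varepsilon)$ PageRank computations, whatever the number of features and the size of the graphs. The method returns an ensemble of PageRank vectors, and we prove that its rate is optimal among ensembles whose members are chosen without the labels. We also determine the cost of returning a single parameter vector. A deterministic gradient-based method finds a global $\varepsilon$-minimizer in $2^{O(1/\varepsilon)}$ passes over the data, and this exponent is optimal under the Gap Exponential Time Hypothesis.

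## 1. INTRODUCTION

PageRank [20] scores the nodes of a graph by the stationary distribution of a random walk with restarts. In its supervised versions [2, 12, 28], the restart and transition probabilities depend on features of nodes and edges, and the feature weights are fitted to relevance judgements. The loss is a non-convex function of these weights.

Bogolubsky et al. [4] gave the first convergence guarantees for the Supervised PageRank model of [28], with $m$ weights in a Euclidean ball. Their gradient-free method needs $O(m/\varepsilon)$ PageRank computations, provided the loss is convex on the ball and has an interior minimizer. Their gradient method needs no convexity, but only finds an approximately stationary point. Later work on inexact oracles that treats this problem [10, 24] gives guarantees of the same two kinds. It has remained unclear whether one can efficiently rank as well as the best model.

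Results on neighbouring problems do not settle this. PageRank optimization with independent choices at each page is tractable [11], but here all pages share the weights. Optimization of general Markov chains with shared parameters is hard [14, 26], and global search over a partition of the parameter domain, as in [7], scales exponentially with $m$.

In this paper, we answer the question. Let $\alpha$ be the restart probability, and let $C_1,\dots,C_m$ be independent standard Cauchy variables. Our starting point is that the PageRank vector $\pi_q$ of any query satisfies
$$
\pi_q(\varphi)=\mathbb E\,\pi_q\big(\varphi_1(\mathrm iC_1)^{\beta},\dots,\varphi_m(\mathrm iC_m)^{\beta}\big),\qquad \beta=2\sqrt\alpha/\pi .
$$
The real smoothing of [4] is biased, so its radius must shrink with $\varepsilon$ and $m$. This complex smoothing has no bias, and its size in each coordinate is fixed. Hence the smoothing distributions at different points of the ball overlap substantially in every dimension, and samples drawn around the centre represent all feasible models at once.

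For a ball of radius $R\le1/2$ around the all-ones vector, and a bounded number of judged pairs per query, we obtain the following bounds. The theorems cover every ball allowed in [4].

| Output | Upper bound | Lower bound |
|---|---|---|
| Ensemble of $N$ vectors | excess loss $O(e^{O(R^2/\alpha)}/N)$ (Theorem 2) | $\Omega(R^2e^{\Omega(R^2/\alpha)}/N)$ if the members are chosen without labels (Theorem 7) |
| One parameter vector | $2^{O(R^2/(\alpha\varepsilon))}$ passes as $\varepsilon\to0$ (Theorem 5) | time $2^{\Omega(R^2/(\alpha\varepsilon))}$ under Gap-ETH (Theorem 6) |

We also show that a number of training queries independent of $m$ suffices to compete with the best model on unseen queries (Theorem 4). On undirected graphs with balanced degrees, the dependence on $\alpha$ disappears (Theorem 3). On directed graphs, no learner is polynomial in $1/\alpha$ unless noisy parities are easy to learn (Theorem 8).

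Several ingredients are classical.

- In one variable, the identity above is the Poisson formula; see [17] for its Cauchy form.
- Fitting a combination of randomly drawn predictors is the approach of [22], and is applied to general model classes in [6]. The guarantee of [22] needs a representation of the target as a well-behaved mixture, which is what we prove for PageRank.
- Our update is the relaxed greedy step of [3, 13, 27] with a random direction.
- Analyticity is used for improper learning in [23] and for linear approximation of parametric families in [8]. The bounds of [8] need decaying widths of the parameter set, which a ball of growing dimension does not have.
- Linearizing a non-convex function on the cells of a cover is the method of [25] for quadratic programming. Lower bounds from orthogonal targets appear in [3, 15].

Sections 2 and 3 define the model and the problem. Section 4 states the lemmas on PageRank at real and complex parameters. Sections 5 and 6 present the ensemble method and the gradient-based method. Section 7 contains the lower bounds, and Section 8 discusses extensions and limitations. All proofs are in the Appendix.

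## 2. MODEL DESCRIPTION

We use the model of [4]. A query $q$ comes with a directed graph $\Gamma_q=(V_q,E_q)$, a seed set $U_q\subseteq V_q$, and non-negative feature vectors $\mathbf V_i$ for nodes and $\mathbf E_{il}$ for edges. We pad these with zeros, so that all lie in $\mathbb R^m_+$ and node and edge features occupy disjoint coordinates. For $\varphi\in\mathbb R^m_{++}$, the restart and transition probabilities are
$$
[\pi_q^0(\varphi)]_i=\frac{\langle\varphi,\mathbf V_i\rangle}{\sum_{l\in U_q}\langle\varphi,\mathbf V_l\rangle}\quad(i\in U_q),\qquad
[P_q(\varphi)]_{il}=\frac{\langle\varphi,\mathbf E_{il}\rangle}{\sum_{l':\,i\to l'}\langle\varphi,\mathbf E_{il'}\rangle}\quad(i\to l).
\tag{2.1}
$$
The denominators are assumed non-zero, and the remaining entries are zero. For a node without outgoing edges, the row of $P_q$ is $\pi_q^0$. Given $\alpha\in(0,1)$, the nodes are ranked by the solution $\pi_q(\varphi)$ of
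$$
\pi_q=\alpha\pi_q^0(\varphi)+(1-\alpha)P_q^T(\varphi)\pi_q. \tag{2.2}
$$
We apply the same formulas, without conjugation, to complex parameters. The letter $\pi$ with no index or argument denotes $3.14\ldots$

## 3. LOSS-MINIMIZATION PROBLEM STATEMENT

The judgements for $q$ are encoded by a matrix $A_q$ and a vector of margins $b_q$ with entries in $[0,1]$. The matrix has at most $r$ rows, one per judged pair. Each row contains one $1$, one $-1$, and zeros elsewhere. For a collection of score vectors $y=(y_q)_{q\in Q}$, put
$$
\ell_q(y_q)=\|(A_qy_q+b_q)_+\|_2^2,\qquad \mathcal L(y)=\operatorname{avg}_q\ell_q(y_q).
$$
The average over queries may be weighted; in [4] it is uniform. The problem is
$$
f^*=\min_{\varphi\in\Phi}f(\varphi),\qquad f(\varphi)=\operatorname{avg}_q\ell_q(\pi_q(\varphi)),\qquad \Phi=\{\varphi:\|\varphi-\hat\varphi\|_2\le R\}\subset\mathbb R^m_{++}. \tag{3.1}
$$
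The model does not change when $\varphi$ is scaled, so we measure the ball by
$$
D=\frac{R}{\min_j\hat\varphi_j-R},\qquad B=\ln(1+D).
$$
If $\hat\varphi=(1,\dots,1)$ and $R\le1/2$, then $B\le D\le2R$.

The function $\mathcal L$ is convex. With the seminorm $\|d\|_A^2=\operatorname{avg}_q\|A_qd_q\|_2^2$, it satisfies
$$
\mathcal L(y+d)\le\mathcal L(y)+\langle\nabla\mathcal L(y),d\rangle+\|d\|_A^2,\qquad \|A_qd_q\|_2^2\le r\|d_q\|_1^2. \tag{3.2}
$$

The size $S$ of the data is $m$ plus the total number of nodes, edges, judged pairs and non-zero feature values. We count arithmetic operations (a.o.), treating elementary functions and random draws as single operations.

## 4. CALCULATION OF PAGERANK AT REAL AND COMPLEX PARAMETERS

Throughout, $\varepsilon\in(0,1]$ is the target accuracy and $K=\lceil\alpha^{-1}\ln(32r/\varepsilon)\rceil$. As in [4], the lower level of our methods is the approximation of Nesterov and Nemirovski [19]:
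$$
\tilde\pi_q(\varphi)=\frac{\alpha}{1-(1-\alpha)^K}\sum_{t=0}^{K-1}(1-\alpha)^t\,(P_q^T(\varphi))^t\pi_q^0(\varphi),\qquad \tilde f(\varphi)=\operatorname{avg}_q\ell_q(\tilde\pi_q(\varphi)).
$$
Computing all vectors $\tilde\pi_q$ at one real or complex point takes $O(KS)$ a.o. The same holds for $\nabla\tilde f$, by reverse-mode differentiation.

**Lemma 1.** *For all $\varphi\in\mathbb R^m_{++}$, $|\tilde f(\varphi)-f(\varphi)|\le\varepsilon/4$.*

For $\rho\in(0,\pi/2)$, let $\Sigma_\rho=\{z\in\mathbb C\setminus\{0\}:|\arg z|\le\rho\}$.

**Lemma 2.** *Let $\rho=\sqrt\alpha$. Then $\tilde\pi_q$ and $\pi_q$ are holomorphic in a neighbourhood of $\Sigma_\rho^m$, and their $1$-norms are at most $2$ on $\Sigma_\rho^m$.*

Define a random point $\zeta\in\Sigma_\rho^m$ by
$$
\zeta_j=\hat\varphi_j\,|C_j|^{2\rho/\pi}\,e^{\mathrm i\rho\operatorname{sign}C_j},\qquad C_1,\dots,C_m\ \text{independent standard Cauchy}, \tag{4.1}
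$$
and put
$$
W_\rho(\varphi)=\prod_{j=1}^m\cosh\Big(\frac{\pi}{2\rho}\ln\frac{\varphi_j}{\hat\varphi_j}\Big).
$$

**Lemma 3.** *For each $\varphi\in\mathbb R^m_{++}$ there is a positive random variable $h_\varphi=h_\varphi(\zeta)$ with $\mathbb Eh_\varphi=1$ and $\mathbb Eh_\varphi^2=W_\rho(\varphi)$ such that*
$$
F(\varphi)=\mathbb E\,[h_\varphi F(\zeta)] \tag{4.2}
$$
*for every $F$ that is holomorphic near $\Sigma_\rho^m$ and satisfies $|F(z)|\le \mathrm{const}\cdot\prod_j(|z_j|+|z_j|^{-1})$ on $\Sigma_\rho^m$. Moreover,*
$$
W_\rho(\varphi)\le\exp\Big(\frac{\pi^2B^2}{8\rho^2}\Big)\qquad\text{for all }\varphi\in\Phi .
$$

The last lemma, used in Section 6, bounds the curvature of $\tilde f$ by how often the walk uses each feature. For real $\varphi$, the vector $\tilde\pi_q(\varphi)$ is the law of the endpoint of a walk that makes one initial choice and then $T$ transitions, where $\Pr(T=t)\propto(1-\alpha)^t$ for $0\le t<K$.

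Regard each choice in (2.1) as the choice of a pair (destination, feature $j$), with probability proportional to $\varphi_j$ times the corresponding feature value. Let $w_j(\varphi)$ be the expected number of times that feature $j$ is chosen, averaged over the queries. The vector $w(\varphi)$ is obtained from the iterates $(P_q^T)^t\pi_q^0$ in $O(KS)$ a.o. Put
$$
I(x,y)=\max_{z\in[x,y]}\sum_jw_j(z)(x_j-y_j)^2 .
$$

**Lemma 4.** *Scale $\Phi$ so that $\min_j\hat\varphi_j-R=1$, and hence $R=D$. For all $x,y\in\Phi$ and all $j$:*

*(a) $\sum_jw_j(x)\le1/\alpha$;*

*(b) $w_j(x)\le e^{2K\|x-y\|_\infty}w_j(y)$;*

*(c) $|w_j(x)-w_j(y)|\le K\sqrt{I(x,y)}$;*

*(d) $|\tilde f(x)-\tilde f(y)-\langle\nabla\tilde f(y),x-y\rangle|\le7r\,I(x,y)$.*

The proofs are in Appendix A.

## 5. RANDOM ENSEMBLE METHODS

### 5.1. GENERAL FRAMEWORK

In this subsection, $\mathcal L\ge0$ is any differentiable convex function on a finite-dimensional space that satisfies the first inequality of (3.2) for some seminorm $\|\cdot\|_A$. We assume that independent copies of a random vector $F$ can be generated.

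> **Algorithm 1. Relaxed descent along random directions**
>
> **Input:** number of steps $N\ge1$.
>
> Set $y_0=0$. For $k=0,\dots,N-1$:
> 1. Generate a copy $F_k$ of $F$, and set $u_k=\frac{k}{k+2}\,y_k$.
> 2. Set $c_k=-\langle\nabla\mathcal L(u_k),F_k\rangle/(2\|F_k\|_A^2)$, or $c_k=0$ if $\|F_k\|_A=0$.
> 3. Set $y_{k+1}=u_k+c_kF_k$.
>
> **Output:** $y_N=\sum_{k<N}\frac{(k+1)(k+2)}{N(N+1)}\,c_kF_k$.

**Theorem 1.** *Let $h$ be a real random variable, jointly distributed with $F$, such that $y^*=\mathbb E[hF]$ exists. Then*
$$
\mathbb E\,\mathcal L(y_N)\le\mathcal L(y^*)+\frac{4\,\mathbb E[h^2\|F\|_A^2]}{N+2}.
$$

The algorithm does not use $h$, so it competes with all such $y^*$ at once.

### 5.2. SOLVING THE LEARNING PROBLEM

We take PageRank vectors at the random parameters (4.1) as directions. The output is a list of $N$ parameter vectors and $N$ real coefficients, which can score the nodes of any new graph. No derivative of a PageRank vector is computed.

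**Theorem 2.** *Run Algorithm 1 with $F=(\operatorname{Re}\tilde\pi_q(\zeta))_{q\in Q}$ and $\rho=\sqrt\alpha$. Then for every $\varphi\in\mathbb R^m_{++}$,*
$$
\mathbb E\,\mathcal L(y_N)\le f(\varphi)+\frac{16\,r\,W_\rho(\varphi)}{N+2}+\frac\varepsilon4 .
$$
*In particular, $\mathbb E\,\mathcal L(y_N)\le f^*+\varepsilon$ for $N=\lceil22\,r\,e^{\pi^2B^2/(8\alpha)}/\varepsilon\rceil$, and the total number of a.o. is*
$$
O\Big(e^{\pi^2B^2/(8\alpha)}\,\frac{rS}{\alpha\varepsilon}\,\ln\frac{32r}{\varepsilon}\Big).
$$

The order in $\varepsilon$ is that of the gradient-free method of [4]. Here the comparison is with the global minimum, convexity of $f$ is not assumed, and the number of steps does not depend on $m$.

On undirected graphs a sector of fixed angle can be used. Call the data *undirected* if every node has an outgoing edge, and every edge $i\to l$ has a reverse edge with $\mathbf E_{li}=\mathbf E_{il}$. Let $d_i(\varphi)=\sum_l\langle\varphi,\mathbf E_{il}\rangle$. Let $\kappa$ be the largest ratio $d_i(\varphi)/d_l(\varphi)$ over $\varphi\in\Phi$ and nodes $i,l$ of the same graph.

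**Theorem 3.** *For undirected data, run Algorithm 1 with $\rho=\pi/4$ and $F=(\operatorname{Re}\pi_q(\zeta))_{q\in Q}$, solving (2.2) by Gaussian elimination. Then for every $\alpha\in(0,1)$,*
$$
\mathbb E\,\mathcal L(y_N)\le f^*+\frac{512\,r\,\kappa\,e^{2B^2}}{N+2}.
$$

We return to directed graphs and consider unseen queries. Now $\operatorname{avg}_q$ is the expectation over an arbitrary unknown distribution of judged queries, from which we have $n$ independent samples. We also require the output scores to be probability vectors, so that the method cannot gain against the margins by inflating them.

Draw $\zeta^1,\dots,\zeta^N$ from (4.1) with $\rho=\sqrt\alpha$. For a probability vector $\lambda\in\mathbb R^N$, let
$$
y_q(\lambda)=\sum_k\lambda_k\operatorname{Re}\tilde\pi_q(\zeta^k),
$$
and let $p_q(\lambda)$ be the Euclidean projection of $y_q(\lambda)$ onto the probability simplex. The function
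$$
g_q(\lambda)=\ell_q(y_q(\lambda))+9r\,\|y_q(\lambda)-p_q(\lambda)\|_2
$$
is convex. Let $\bar\lambda$ be the average iterate of one pass of entropic mirror descent over the $n$ sampled functions $g_q$.

**Theorem 4.** *For every distribution of queries and every $\varphi\in\mathbb R_{++}^m$,*
$$
\mathbb E\operatorname{avg}_q\ell_q(p_q(\bar\lambda))\le f(\varphi)+108\,r\sqrt{\frac{W_\rho(\varphi)}N}+36\,r\sqrt{\frac{2\ln N}{n}}+\frac\varepsilon4 .
$$
*Thus expected loss at most $f^*+\varepsilon$ is reached with*
$$
N=O\Big(\frac{r^2}{\varepsilon^2}\,e^{\pi^2B^2/(8\alpha)}\Big),\qquad n=O\Big(\frac{r^2}{\varepsilon^2}\Big(\frac{B^2}\alpha+\ln\frac{2r}\varepsilon\Big)\Big).
$$

The proofs are in Appendix B.

## 6. GRADIENT-BASED GLOBAL OPTIMIZATION

We now solve Problem 3.1 as posed, with a single $\varphi\in\Phi$ as the output. We cover $\Phi$ by cells on which $\tilde f$ is nearly affine. By Lemma 4, only frequently used features need to be discretized, so the number of cells does not depend on $m$.

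Scale $\Phi$ as in Lemma 4, and set
$$
\theta=\frac{\varepsilon}{400\,rD^2},\qquad M=\frac1{\alpha\theta},\qquad d=\frac1{3K},\qquad \theta_1=\Big(\frac{\theta}{KD}\Big)^2 .
$$
Below, $e_j$ is the $j$-th coordinate vector.

> **Algorithm 2. Global gradient method for Problem 3.1**
>
> **Input:** accuracy $\varepsilon$.
>
> 1. Compute $J=\{j:w_j(\hat\varphi)>\theta_1e^{-2KD}\}$.
> 2. List the points $\psi=\hat\varphi+d\sum_{j\in J}k_je_j$ in $\Phi$ with integer $k_j$ and $\|k\|_1\le D^2/d^2$.
> 3. For each $\psi$, compute $H=\{j:w_j(\psi)>\theta\}$ and $\delta_j=D/\big(M\sqrt{\alpha w_j(\psi)}\big)$ for $j\in H$. List the points $y=\psi+\sum_{j\in H}k_j\delta_je_j$ with integer $k_j$ and $\|k\|_1\le M$.
> 4. For each pair $(\psi,y)$, form the cell
> $$Z=\{x\in\Phi:\ |x_j-\psi_j|\le d\ \ (j\in J),\quad |x_j-y_j|\le\delta_j\ \ (j\in H)\}.$$
> If $y\in Z$, find $x_Z\in\arg\min_{x\in Z}\langle\nabla\tilde f(y),x\rangle$.
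>
> **Output:** the point $x_Z$ with the least value of $\tilde f$.

**Theorem 5.** *Algorithm 2 returns $\varphi\in\Phi$ with $f(\varphi)\le f^*+\varepsilon$. For fixed $\alpha$, $D$ and $r$, it uses at most*
$$
S\ln S\cdot2^{\,1200\,rD^2/(\alpha\varepsilon)+O(\ln^3(2/\varepsilon))}
$$
*a.o. The implied constant does not depend on $m$ or on the graphs.*

The proof is in Appendix C.

## 7. LOWER BOUNDS

In this section, $\hat\varphi=(1,\dots,1)$, $R\in(0,1)$, $\alpha\le1/2$ and $r=1$.

The Gap Exponential Time Hypothesis (Gap-ETH) [9, 16] asserts the following for some $\delta,\eta>0$. Given a 3-CNF formula with $n$ variables and $O(n)$ clauses, no algorithm with running time $O(2^{\delta n})$ distinguishes whether it is satisfiable or every assignment violates an $\eta$-fraction of the clauses.

**Theorem 6.** *Fix rational $\alpha$ and $R$, and consider the task of finding $\varphi\in\Phi$ with $f(\varphi)\le f^*+\varepsilon$.*

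*(a) Unless $\mathrm P=\mathrm{NP}$, it cannot be solved in time polynomial in the input length and $1/\varepsilon$.*

*(b) Under Gap-ETH, it cannot be solved in time $2^{cR^2/(\alpha\varepsilon)}$ times a polynomial in the input length. Here $c>0$ does not depend on $\alpha$ or $R$.*

*(c) If $\Phi$ is replaced by the cube $[1/2,3/2]^m$, it is NP-hard for some fixed $\varepsilon>0$.*

For $R\le1/2$, Theorems 5 and 6 determine the exponent $R^2/(\alpha\varepsilon)$ up to an absolute factor. Together with Theorem 2, they show that ensembles are exponentially cheaper than single models.

A *scoring rule* is any map that assigns node scores to a graph with features. A *dictionary* is a possibly random list of $N$ scoring rules. It may depend on the graphs in the data, but not on the judgements. Algorithm 1 works in the span of such a dictionary.

**Theorem 7.** *For every $N\ge2^{1+R^2/\alpha}$ there is a finite family of graphs with the following property. For each dictionary of size $N$, some weighted judgements on these graphs give*
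$$
\mathbb E\inf_{y\in\operatorname{span}(\text{dictionary})}\mathcal L(y)-f^*\ \ge\ \frac{R^2}{800\,N}\,\exp\Big(\frac{R^2}{2000\,\alpha}\Big).
$$

So no choice of dictionary improves the rate $1/N$ in Theorem 2 or removes the factor exponential in $R^2/\alpha$.

The last result applies to all learners. In the *noisy parity problem* [5], a vector $\sigma\in\{\pm1\}^n$ is hidden. We observe uniformly random sets $X\subseteq\{1,\dots,n\}$ with labels $\chi_X(\sigma)=\prod_{j\in X}\sigma_j$, each flipped independently with probability $1/4$. The goal is to find, with probability at least $2/3$, a rule that predicts $\chi_X(\sigma)$ for $90\%$ of the sets.

**Theorem 8.** *Fix $R$. Suppose that a learner, given samples from any distribution of queries, returns an efficiently computable scoring rule with expected loss at most $f^*+10^{-3}$, in time polynomial in $m$, the size of a query and $1/\alpha$. Then the noisy parity problem can be solved in polynomial time.*

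The proofs are in Appendix D.

## 8. DISCUSSIONS AND CONCLUSIONS

The loss of the best Supervised PageRank model can be reached to accuracy $\varepsilon$ with $O(1/\varepsilon)$ PageRank computations if an ensemble is allowed. Under Gap-ETH, the corresponding cost for a single model is $2^{\Theta(1/\varepsilon)}$. Neither bound depends on the number of features.

Lemma 2 uses only that the node and edge weights are holomorphic and map $\Sigma_\rho^m$ into $\Sigma_\rho$. This also holds for the exponential and logistic edge strengths of Backstrom and Leskovec [2], with their parameter vector equal to $\ln\varphi$ and feature vectors of $1$-norm at most one. Theorems 2 and 4 therefore extend to those models, with the loss of Section 3.

Our results are theoretical, and we report no experiments. The worst-case constants are large for the values $\alpha=0.15$ and $R=0.99$ that appear in [4], although Theorem 2 adapts to $W_\rho(\varphi)$ at any good $\varphi$. Algorithm 2 serves to determine the complexity of the problem and is not meant for practice. The sharp constants in the exponents remain open.

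## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 1

The vector $\pi_q$ is the law of the walk after a geometric number of transitions. The vector $\tilde\pi_q$ is the same law, conditioned on that number being less than $K$. Hence $\|\tilde\pi_q-\pi_q\|_1\le2(1-\alpha)^K$.

On the probability simplex, the entries of $(A_qy+b_q)_+$ are at most $2$, so $\ell_q$ is $4r$-Lipschitz there in the $1$-norm. Therefore $|\tilde f-f|\le8re^{-\alpha K}\le\varepsilon/4$. ∎

### A.2. Proof of Lemma 2

Put $c=\cos\rho\ge1-\alpha/2$, and let $z\in\Sigma_\rho^m$. The numerators $a_l$ of any one distribution in (2.1) lie in the convex cone $\Sigma_\rho\cup\{0\}$ and are not all zero. Thus
$$
\Big|\sum_la_l\Big|\ge\sum_l\operatorname{Re}a_l\ge c\sum_l|a_l|>0 .
$$
So $\pi_q^0(z)$ and all rows of $P_q(z)$ have $1$-norm at most $1/c$. It follows that $\|(P_q^T)^t\pi_q^0\|_1\le c^{-t-1}$ and
$$
\|\pi_q(z)\|_1\le\sum_{t\ge0}\alpha(1-\alpha)^tc^{-t-1}=\frac{\alpha}{c-1+\alpha}\le2 .
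$$
The sequence $c^{-t-1}$ is increasing, so conditioning on $t<K$ can only lower its average. This gives the bound for $\tilde\pi_q$. The series converges uniformly on a slightly wider sector, and its terms are holomorphic there. ∎

### A.3. Proof of Lemma 3

Put $a=\pi/(2\rho)>1$, $x_j=\ln(\varphi_j/\hat\varphi_j)$ and $\tau_j=a^{-1}\ln|C_j|$. Then $\zeta_j=\hat\varphi_je^{\tau_j\pm\mathrm i\rho}$. The sign is uniform and independent of $\tau_j$, and $\tau_j$ has density $a/(\pi\cosh at)$. Define
$$
h_\varphi=\prod_jh_j,\qquad h_j=\frac{\cosh a\tau_j}{\cosh a(\tau_j-x_j)}\le e^{a|x_j|}.
$$

Let $g$ be holomorphic near the strip $|\operatorname{Im}s|\le\rho$, with $|g(s)|=O(e^{|\operatorname{Re}s|})$ in the strip, and let $x$ be real. The function $a\,g(s)/\sinh a(s-x)$ has only one possible pole in the strip, at $s=x$, with residue $g(x)$. It decays exponentially as $\operatorname{Re}s\to\pm\infty$, because $a>1$. On the boundary lines, $\sinh a(t-x\pm\mathrm i\rho)=\pm\mathrm i\cosh a(t-x)$. The residue theorem gives
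$$
g(x)=\frac a{2\pi}\int_{\mathbb R}\frac{g(t+\mathrm i\rho)+g(t-\mathrm i\rho)}{\cosh a(t-x)}\,dt .
$$
For $x=x_j$, this reads $g(x_j)=\mathbb E[h_j\,g(\tau_j\pm\mathrm i\rho)]$.

Apply this identity to $F(\hat\varphi_1e^{s_1},\dots,\hat\varphi_me^{s_m})$, one variable at a time. Fubini's theorem applies because $h_j$ is bounded and $\mathbb Ee^{|\tau_j|}<\infty$. We obtain (4.2), and $F\equiv1$ gives $\mathbb Eh_\varphi=1$.

With $u=t-x_j$, the addition formula for $\cosh$ gives
$$
\mathbb Eh_j^2=\int_{\mathbb R}\frac{a}{\pi\cosh au}\big(\cosh ax_j+\tanh au\,\sinh ax_j\big)\,du=\cosh ax_j. \tag{A.1}
$$
By independence, $\mathbb Eh_\varphi^2=W_\rho(\varphi)\le\exp(a^2\|x\|_2^2/2)$.

Finally, let $\varphi\in\Phi$, $t_j=\varphi_j/\hat\varphi_j-1$ and $\varrho=R/\min_j\hat\varphi_j$. Then $\|t\|_2\le\varrho$ and $B=-\ln(1-\varrho)$. By convexity, $|x_j|\le-\ln(1-|t_j|)\le|t_j|B/\varrho$. Hence $\|x\|_2\le B$. ∎

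### A.4. Proof of Lemma 4

After the scaling, all coordinates of all points of $\Phi$ are at least $1$.

Part (a) holds because $\sum_jw_j=\mathbb E(T+1)\le1/\alpha$.

Fix a query. A trajectory records $T$, the visited nodes and the chosen features $j_0,\dots,j_T$. Its probability $p(\varphi)$ is a constant times at most $K$ factors of the form $\varphi_{j_t}/\langle\varphi,s_t\rangle$. Here $s_t\ge0$ is the sum of the feature vectors available at step $t$. Between $y$ and $x$, each factor changes by a ratio of at most $e^{2\|\ln x-\ln y\|_\infty}\le e^{2\|x-y\|_\infty}$. This proves (b).

Let $v=x-y$ and $z\in[x,y]$. Primes denote derivatives in the direction $v$, and expectations refer to the walk with parameter $z$. Put $\eta_j=v_j/z_j$ and $\bar\eta_t=\langle v,s_t\rangle/\langle z,s_t\rangle$. Then $\bar\eta_t$ is the conditional mean of $\eta_{j_t}$ given the earlier choices. The function $G=(\ln p)'$ satisfies
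$$
G=\sum_{t\le T}(\eta_{j_t}-\bar\eta_t),\qquad G'=\sum_{t\le T}(\bar\eta_t^2-\eta_{j_t}^2).
$$
Let $I_q=\mathbb E\sum_{t\le T}v_{j_t}^2$, so that $\operatorname{avg}_qI_q\le I(x,y)$. Given $T$, the terms of $G$ are martingale differences. Since $|\eta_j|\le|v_j|$, we get $\mathbb EG^2\le I_q$ and $\mathbb E|G'|\le2I_q$. From $p'=pG$ and $p''=p(G^2+G')$ we conclude
$$
\|\tilde\pi_q'\|_1\le\sqrt{I_q},\qquad\|\tilde\pi_q''\|_1\le3I_q .
$$

A trajectory uses feature $j$ at most $K$ times. Hence $|w_j'|\le K\operatorname{avg}_q\mathbb E|G|\le K\sqrt{I(x,y)}$, and integration gives (c).

Along the segment, $\ell_q(\tilde\pi_q)'=2\langle(A_q\tilde\pi_q+b_q)_+,A_q\tilde\pi_q'\rangle$ is Lipschitz. Almost everywhere, its derivative is bounded in absolute value by
$$
2r\|\tilde\pi_q'\|_1^2+4r\|\tilde\pi_q''\|_1\le14rI_q .
$$
Averaging over $q$ and integrating twice gives (d). ∎

## Appendix B. Proofs for Section 5

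### B.1. Proof of Theorem 1

Let $\gamma=2/(k+2)$, so that $u_k=(1-\gamma)y_k$. The number $c_k$ minimizes $c\langle\nabla\mathcal L(u_k),F_k\rangle+c^2\|F_k\|_A^2$ over $c$. This is also true when $\|F_k\|_A=0$, since then $\mathcal L\ge0$ and (3.2) force the linear term to vanish.

Let $(F_k,h_k)$ be independent copies of $(F,h)$. Compare $c_k$ with $c=\gamma h_k$ in (3.2), and take the conditional expectation:
$$
\mathbb E[\mathcal L(y_{k+1})\mid y_k]\le\mathcal L(u_k)+\gamma\langle\nabla\mathcal L(u_k),y^*\rangle+\gamma^2V,\qquad V=\mathbb E[h^2\|F\|_A^2].
$$
By convexity,
$$
\mathcal L(u_k)+\gamma\langle\nabla\mathcal L(u_k),y^*\rangle\le\mathcal L(u_k+\gamma y^*)\le(1-\gamma)\mathcal L(y_k)+\gamma\mathcal L(y^*).
$$
Thus $\epsilon_k=\mathbb E\mathcal L(y_k)-\mathcal L(y^*)$ satisfies
$$
\epsilon_{k+1}\le\frac k{k+2}\,\epsilon_k+\frac{4V}{(k+2)^2}.
$$
In particular $\epsilon_1\le V$. Since $(k+1)(k+3)\le(k+2)^2$, induction gives $\epsilon_k\le4V/(k+2)$ for all $k\ge1$. ∎

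### B.2. Proof of Theorem 2

By Lemmas 2 and 3, $\mathbb E[h_\varphi F]=(\tilde\pi_q(\varphi))_q$. By Lemma 2 and (3.2), $\|F\|_A^2\le4r$, so $\mathbb E[h_\varphi^2\|F\|_A^2]\le4rW_\rho(\varphi)$. Theorem 1 and Lemma 1 give the first claim.

For the second claim, take $\varphi$ to be a minimizer in (3.1) and use the bound on $W_\rho$ from Lemma 3. Each step costs $O(KS)$ a.o. ∎

### B.3. Proof of Theorem 3

Fix a query and a minimizer $\varphi\in\Phi$. Let $G_j$ be the symmetric matrix of the $j$-th edge feature, and let $\Delta_j$ be the diagonal matrix of its row sums. Then $L_j=\Delta_j-(1-\alpha)G_j\succeq\alpha\Delta_j$.

For $z\in\Sigma_{\pi/4}^m$, put $L=\sum_jz_jL_j$ and $\bar\Delta=\sum_j|z_j|\Delta_j=\operatorname{diag}(\bar d_i)$. For every complex vector $x$,
$$
\operatorname{Re}x^*Lx=\sum_j(\operatorname{Re}z_j)\,x^*L_jx\ge\frac\alpha{\sqrt2}\,x^*\bar\Delta x .
$$
Hence $L$ is invertible and $\|\bar\Delta^{1/2}L^{-1}\bar\Delta^{1/2}\|_2\le\sqrt2/\alpha$. Equation (2.2) has the unique solution $\pi_q(z)=\alpha\operatorname{diag}(d_i(z))L^{-1}\pi_q^0(z)$, which is holomorphic near $\Sigma_{\pi/4}^m$. Since $|d_i(z)|\le\bar d_i$,
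$$
|[\pi_q(z)]_i|^2\le2\sum_l|[\pi_q^0(z)]_l|^2\,\frac{\bar d_i}{\bar d_l},\qquad \sum_l|[\pi_q^0(z)]_l|^2\le2. \tag{B.1}
$$
The second inequality follows from $\|\pi_q^0(z)\|_1\le1/\cos\rho$, as in A.2.

Let $\xi_j=|z_j|/\varphi_j$. We have $\bar d_i=d_i(\varphi)\sum_jp_{ij}\xi_j$, where $(p_{ij})_j$ is a probability vector on the edge features that does not depend on $z$. By convexity of $1/t$,
$$
\bar d_i/\bar d_l\le\kappa\sum_{j,k}p_{ij}p_{lk}\,\xi_j/\xi_k. \tag{B.2}
$$
So $\pi_q$ satisfies the growth condition of Lemma 3, and $\mathbb E[h_\varphi F]=(\pi_q(\varphi))_q$.

Set $z=\zeta$, and let $\mathbb E'$ be the expectation under the law with density $h_\varphi^2/W_\rho(\varphi)$ relative to (4.1). The coordinates remain independent under this law. By (A.1), the density of $\ln\xi_j$ is at most twice $2/(\pi\cosh2u)$. Since
$$
\int_{\mathbb R}\frac{2e^{\pm u}}{\pi\cosh2u}\,du=\sqrt2 ,
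$$
we get $\mathbb E'\xi_j^{\pm1}\le2\sqrt2$. Therefore $\mathbb E'[\xi_j/\xi_k]\le8$ for all $j,k$.

The vector $\pi_q^0$ depends only on the node coordinates of $\zeta$, so it is independent of the ratios in (B.2). Now (B.1) gives $\mathbb E'|[\pi_q(\zeta)]_i|^2\le32\kappa$. Each row of $A_q$ is a difference of two coordinates, so $\mathbb E'\|F\|_A^2\le128r\kappa$. As $W_{\pi/4}(\varphi)\le e^{2B^2}$, Theorem 1 completes the proof. ∎

### B.4. Proof of Theorem 4

On the ball $\|y\|_1\le2$, the entries of $(A_qy+b_q)_+$ are at most $3$, so $\|\nabla\ell_q(y)\|_2\le6\sqrt2\,r\le9r$. This ball contains $y_q(\lambda)$ and $p_q(\lambda)$. Hence $\ell_q(p_q(\lambda))\le g_q(\lambda)$.

As a function of $y_q$, the penalized loss is convex and $18r$-Lipschitz in the $2$-norm on this ball, and it equals $\ell_q$ on the simplex. By Lemma 2, $g_q$ has subgradients of $\infty$-norm at most $36r$.

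We use the standard bound for stochastic mirror descent with the entropy [18]. If the subgradients have $\infty$-norm at most $G$, the starting point is uniform, and the step is $G^{-1}\sqrt{2\ln N/n}$, then the average iterate has expected suboptimality at most $G\sqrt{2\ln N/n}$. So, given $\zeta^1,\dots,\zeta^N$,
$$
\mathbb E\operatorname{avg}_qg_q(\bar\lambda)\le\min_\lambda\operatorname{avg}_qg_q(\lambda)+36r\sqrt{2\ln N/n}.
$$

To bound the minimum, let $h_k=h_\varphi(\zeta^k)$, $\bar h=N^{-1}\sum_kh_k$ and $\lambda_k=h_k/(N\bar h)$. For a fixed query, put
$$
e=y_q(\lambda)-\tilde\pi_q(\varphi),\qquad v=\frac1N\sum_kh_k\big(\operatorname{Re}\tilde\pi_q(\zeta^k)-\tilde\pi_q(\varphi)\big).
$$
Then $e=v+(1-\bar h)e$ and $\|e\|_2\le3$. By Lemma 3, the summands of $v$ are independent with mean zero. Writing $W=W_\rho(\varphi)$, we obtain $\mathbb E\|v\|_2^2\le9W/N$ and $\mathbb E(1-\bar h)^2\le W/N$.

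Hence $\mathbb E\|e\|_2\le6\sqrt{W/N}$, and
$$
\mathbb E\operatorname{avg}_qg_q(\lambda)\le\tilde f(\varphi)+108r\sqrt{W/N}.
$$
Lemma 1 gives the stated inequality, and the bound on $W$ in Lemma 3 gives the values of $N$ and $n$. ∎

## Appendix C. Proof for Section 6

**A cell contains the minimizer.** Let $\varphi^*$ minimize $f$ on $\Phi$. For $j\in J$, round $(\varphi_j^*-\hat\varphi_j)/d$ towards zero to an integer $k_j$. The resulting point $\psi$ lies in $\Phi$, and $\|k\|_1\le\|k\|_2^2\le D^2/d^2$. So $\psi$ is listed in Step 2. Also $\|\varphi^*-\psi\|_2\le D$.

For this $\psi$, Lemma 4(a) gives
$$
|H|\le M,\qquad\sum_{j\in H}\delta_j^{-2}\le\frac{M^2}{D^2},\qquad\sum_{j\in H}w_j(\psi)\delta_j^2=\frac{|H|D^2}{\alpha M^2}\le\theta D^2. \tag{C.1}
$$
For $j\in H$, round $(\varphi_j^*-\psi_j)/\delta_j$ towards zero to an integer $k_j$. By the Cauchy–Schwarz inequality and (C.1), $\|k\|_1\le\|\varphi^*-\psi\|_2\,M/D\le M$. So the resulting point $y$ is listed in Step 3.

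Each $y_j$ lies between $\psi_j$ and $\varphi_j^*$, and hence between $\hat\varphi_j$ and $\varphi_j^*$. Therefore both $y$ and $\varphi^*$ belong to the cell $Z$ of the pair $(\psi,y)$.

**The loss is nearly affine on this cell.** By Lemma 4(b), $w_j\le\theta_1$ on all of $\Phi$ for $j\notin J$. Take $z\in Z$, and let $z'\in\Phi$ agree with $z$ on $J$ and with $\hat\varphi$ elsewhere. Then $I(z,z')\le\theta_1D^2$ and $\|z'-\psi\|_\infty\le d$. Parts (c) and (b) of Lemma 4 give, for every $j$,
$$
w_j(z)\le w_j(z')+KD\sqrt{\theta_1}\le e^{2/3}w_j(\psi)+\theta\le2w_j(\psi)+\theta .
$$
The cell is convex, and $w_j(\psi)\le\theta$ for $j\notin H$. So for every $x\in Z$,
$$
I(x,y)\le2\sum_{j\in H}w_j(\psi)\delta_j^2+3\theta\|x-y\|_2^2\le14\,\theta D^2 .
$$
By Lemma 4(d), on $Z$ the function $\tilde f$ differs from its linearization at $y$ by at most $98r\theta D^2<\varepsilon/4$. Hence $\tilde f(x_Z)\le\tilde f(\varphi^*)+\varepsilon/2$. Two applications of Lemma 1 show that the output has loss at most $f^*+\varepsilon$.

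**Number of operations.** By Lemma 4(a), $|J|\le e^{2KD}/(\alpha\theta_1)$. Step 2 lists at most $(2|J|+1)^{9K^2D^2}$ points, which is $2^{O(\ln^3(2/\varepsilon))}$ for fixed $\alpha,D,r$. For each of them, Step 3 lists at most
$$
2^{\lfloor M\rfloor}\binom{2\lfloor M\rfloor}{\lfloor M\rfloor}\le8^M=2^{1200\,rD^2/(\alpha\varepsilon)}
$$
points.

For each cell, the gradient and the function value cost $O(KS)$ a.o. Step 4 minimizes a linear function over the intersection of a ball and a box. A solution is the projection of $\hat\varphi-t\nabla\tilde f(y)$ onto the box, with $t\in[0,\infty]$ as large as the ball allows. Sorting the breakpoints in $t$ finds it in $O(m\ln m)$ a.o. Multiplying these counts proves Theorem 5. ∎

The strict inequality $98r\theta D^2<\varepsilon/4$ leaves room to round the $\delta_j$ upwards to rationals and to solve Step 4 approximately. The threshold in Step 1 may be rounded downwards. For rational data, the bound therefore also holds for bit operations, up to a polynomial factor.

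## Appendix D. Proofs for Section 7

### D.1. A graph construction

A *coin* $j$ is a pair of edge features $j^+,j^-$. A node *tosses* the coin if it has two outgoing edges, with feature vectors $e_{j^+}$ and $e_{j^-}$. The outcome $\pm1$ has mean
$$
u_j=\frac{\varphi_{j^+}-\varphi_{j^-}}{\varphi_{j^+}+\varphi_{j^-}} .
$$
Setting $\varphi_{j^\pm}=1\pm u$ gives mean $u$ and adds $2u^2$ to $\|\varphi-\hat\varphi\|_2^2$. We use one further edge feature for deterministic moves, and a single node feature.

For odd $k$, let $\operatorname{Maj}_k(u)$ be the mean of the majority of $k$ independent tosses with mean $u$. It is an odd increasing polynomial on $[-1,1]$. Hoeffding's inequality and Khintchine's inequality give
$$
\operatorname{Maj}_k(u)\ge1-2e^{-ku^2/2}\quad(u\ge0),\qquad \operatorname{Maj}_k'(0)=\mathbb E|\xi_1+\dots+\xi_k|\ge\sqrt{k/2}, \tag{D.1}
$$
where the $\xi_i$ are independent uniform signs. Write $v_j=\operatorname{Maj}_k(u_j)$.

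**Lemma D.1.** *Let $X$ be a set of at most $n$ coins, and let $|a|+|c|\le1$. There is a graph $\Gamma(X,a,c)$ of size $O(nk^2)$ with two nodes $\oplus,\ominus$ such that, for all $\varphi\in\mathbb R^m_{++}$,*
$$
[\pi_q(\varphi)]_\oplus-[\pi_q(\varphi)]_\ominus=(1-\alpha)^{nk}\Big(a\prod_{j\in X}v_j+c\Big).
$$

*Proof.* Use three seeds, with node features $|a|$, $|c|$ and $1-|a|-|c|$.

From the first seed, a layered graph tosses each coin of $X$ exactly $k$ times. A node stores the step number, the running sum for the current coin, and the product of $\operatorname{sign}a$ with the completed majorities. Deterministic moves pad the depth to $nk$. The last layer is $\{\oplus,\ominus\}$, and the walk enters it according to the final product. Parallel edges are merged by adding their feature vectors.

From the second seed, a path of length $nk$ leads to the node with the sign of $c$. The third seed, $\oplus$ and $\ominus$ each have a loop as their only outgoing edge. The walk makes at least $nk$ transitions before a restart with probability $(1-\alpha)^{nk}$, which gives the formula. ∎

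### D.2. Proof of Theorem 6

For a loopless multigraph on $n$ vertices, let $\mu$ be the largest fraction of edges in a cut. We use the following consequence of the linear-size gap-preserving reduction from 3-SAT to Max-Cut [21]. There are absolute constants $\eta,\delta>0$ such that, given the multigraph and a number $\mu_0$, distinguishing $\mu\ge\mu_0$ from $\mu\le\mu_0-\eta$ is NP-hard [1]. Under Gap-ETH, it cannot be done in time $2^{\delta n}$ times a polynomial.

**The instance.** Take one coin per vertex. Let $k$ be the largest odd integer not exceeding $1/\alpha$, so that $k\ge1/(3\alpha)$. Use the common margin $b=(1-\alpha)^{2k}/4\ge1/64$.

Choose a rational $u\in[R/(2\sqrt n),R/\sqrt{2n}]$, and put $\tau=\operatorname{Maj}_k(u)$ and $\lambda=1+\lceil1/\eta\rceil$. By (D.1), for large $n$,
$$
\frac{R^2}{48\alpha n}\le\frac{ku^2}4\le\tau^2\le\eta .
$$

Apply Lemma D.1 with sets of at most two coins. For each edge $\{i,j\}$, create one query $\Gamma(\{i,j\},\frac14,0)$. For each endpoint $l$ of this edge and each sign, also create $\lambda$ copies of $\Gamma(\{l\},\pm\frac14,-\frac{1+\tau}4)$. Each query has the loss $(y_\oplus-y_\ominus+b)_+^2$. With $s_l=(|v_l|-\tau)_+$, we obtain
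$$
f=\frac{b^2}{1+4\lambda}\,g,\qquad g=\operatorname{avg}_{\{i,j\}}\big[(1+v_iv_j)^2+\lambda(s_i^2+s_j^2)\big].
$$

**Upper bound on the minimum.** Set $u_l=\pm u$ according to a maximum cut. This point lies in $\Phi$, because $2nu^2\le R^2$. It gives
$$
g=1+2\tau^2(1-2\mu)+\tau^4\le1+2\tau^2(1-2\mu)+\eta\tau^2 .
$$

**Lower bound on the minimum.** Take any $\varphi\in\mathbb R_{++}^m$, and let $\bar v_l$ be $v_l$ clipped to $[-\tau,\tau]$. Then $v_iv_j\ge\bar v_i\bar v_j-\tau(s_i+s_j)-(s_i^2+s_j^2)/2$. So the term of the edge $\{i,j\}$ is at least
$$
1+2\bar v_i\bar v_j+\sum_{l\in\{i,j\}}\big((\lambda-1)s_l^2-2\tau s_l\big)\ge1+2\bar v_i\bar v_j-2\eta\tau^2 .
$$
The average of $\bar v_i\bar v_j$ is multilinear, so its minimum over $[-\tau,\tau]^n$ is attained at a vertex and equals $\tau^2(1-2\mu)$. Hence $g\ge1+2\tau^2(1-2\mu)-2\eta\tau^2$.

**Conclusion.** Put $g_0=1+2\tau^2(1-2\mu_0)$. If $\mu\ge\mu_0$, then $\min_\Phi g\le g_0+\eta\tau^2$. If $\mu\le\mu_0-\eta$, then $\min_\Phi g\ge g_0+2\eta\tau^2$. The value of $f$ at an $\varepsilon$-minimizer therefore distinguishes the two cases when
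$$
\varepsilon=\frac{b^2\eta\tau^2}{2(1+4\lambda)}\ge\frac{c_1R^2}{\alpha n},
$$
where $c_1>0$ is absolute. This proves (a), and it proves (b) with $c=c_1\delta$.

For (c), take instead a fixed rational $u\in(0,1/2]$ with $\tau^2\le\eta$. The points used in the upper bound lie in the cube, and $\varepsilon$ no longer depends on $n$. ∎

### D.3. Proof of Theorem 7

Suppose that a graph is judged in both orders of $\oplus$ and $\ominus$, with margin $1$ and weights $(1\pm t)/2$, where $|t|\le1/2$. As a function of the score difference $x=y_\oplus-y_\ominus$, its loss is
$$
\Lambda_t(x)=\tfrac{1+t}2(1-x)_+^2+\tfrac{1-t}2(1+x)_+^2 .
$$
For $|x|\le1$, this equals $1-t^2+(x-t)^2$. Also $\Lambda_t''\ge1/2$ almost everywhere. Hence
$$
\Lambda_t(x)-\Lambda_t(t)\ge(x-t)^2/4\qquad\text{for all }x\in\mathbb R. \tag{D.2}
$$

**Graphs and targets.** The integers $n\le1+R^2/\alpha$ and $k$ are chosen below. Put $u=R/\sqrt{2n}$ and $v=\operatorname{Maj}_k(u)$. Take $\nu=\lceil2N/(2^n-1)\rceil$ disjoint blocks of $n$ coins. Since $N\ge2^n$, we have $\nu\le5N/2^n$.

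For each non-empty subset $X$ of a block, include the graph $\Gamma(X,\frac12,0)$. This gives $P=\nu(2^n-1)\ge2N$ graphs, which receive equal weights.

A *target* is a block together with a vector $\sigma\in\{\pm1\}^n$. It defines a point of $\Phi$ with $u_j=\sigma_ju$ in that block and $u_j=0$ elsewhere. The score difference of this point on the graph of $X$ is
$$
t_X=\tfrac12(1-\alpha)^{nk}v^{|X|}\chi_X(\sigma)
$$
if $X$ lies in the block, and $t_X=0$ otherwise. The judgements of the target give the graph of $X$ the loss $\Lambda_{t_X}$. The target's point minimizes all these losses simultaneously, so it attains $f^*$.

**Distance to a subspace.** The score differences available in the span of a fixed dictionary form a subspace $\mathcal U\subset\mathbb R^P$ of dimension at most $N$. By (D.2), the excess loss for a target $t$ is at least $\operatorname{dist}(t,\mathcal U)^2/(4P)$.

Let $\mathbf T$ be the matrix whose rows are the $\nu2^n$ target vectors, and put $s=\frac12(1-\alpha)^{nk}v^n$. Distinct characters are orthogonal, and columns from different blocks have disjoint supports. Hence $\mathbf T^T\mathbf T$ is diagonal, with entries at least $2^ns^2$. If $\Pi$ is the projector onto $\mathcal U^\perp$, then
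$$
\sum_t\operatorname{dist}(t,\mathcal U)^2=\operatorname{tr}(\Pi\,\mathbf T^T\mathbf T)\ge2^ns^2(P-N)\ge2^ns^2P/2 .
$$
So the excess loss, averaged over the targets, is at least
$$
\frac{s^2}{8\nu}\ge\frac{(2v^2)^n(1-\alpha)^{2nk}}{160\,N}. \tag{D.3}
$$
The same holds in expectation for a random dictionary. Thus some fixed target has expected excess loss at least (D.3).

**Choice of $n$ and $k$.** Suppose first that $R^2/\alpha\ge240$. Let $n=\lfloor R^2/(240\alpha)\rfloor$, and let $k$ be the least odd integer with $k\ge12n/R^2$. Then $k\le14n/R^2$, and (D.1) gives $v\ge1-2e^{-3}\ge0.9$. Using $1-\alpha\ge e^{-2\alpha}$ and $n\ge R^2/(480\alpha)$, the numerator in (D.3) is at least
$$
\exp\big(n\ln1.62-56\alpha n^2/R^2\big)\ge e^{0.24n}\ge e^{R^2/(2000\alpha)} .
$$

If $R^2/\alpha<240$, take $n=k=1$. The numerator is then $R^2(1-\alpha)^2\ge R^2/4$, while $e^{R^2/(2000\alpha)}<5/4$. In both cases (D.3) implies the stated bound. ∎

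### D.4. Proof of Theorem 8

Take $n$ coins and $u=R/\sqrt{2n}$. Let $k$ be the least odd integer with $k\ge2u^{-2}\ln(80n)$, and let $\alpha=1/(40nk)$. Then $1/\alpha$ is polynomial in $n$.

Convert a noisy parity sample $(X,\omega)$, with label $\omega\in\{\pm1\}$, into the graph $\Gamma(X,\frac12,0)$ with the loss $(1-\omega(y_\oplus-y_\ominus))_+^2$. Given $X$, the expected loss is $\Lambda_t$ with $t=\chi_X(\sigma)/2$. Its minimum is $3/4$.

Consider the point of $\Phi$ with $u_j=\sigma_ju$. By (D.1), $\operatorname{Maj}_k(u)\ge1-1/(40n)$, so $(1-\alpha)^{nk}\operatorname{Maj}_k(u)^n\ge19/20$. The score differences of this point are therefore within $1/40$ of $t$, and $f^*\le3/4+1/1600$.

By (D.2), a scoring rule has loss at least $3/4+1/16$ on each $X$ where the sign of $y_\oplus-y_\ominus$ differs from $\chi_X(\sigma)$. For the learner's rule, the expected fraction of such sets is thus at most
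$$
16\,(10^{-3}+1/1600)=0.026 .
$$
By Markov's inequality, this fraction is at most $0.1$ with probability at least $0.74$. This solves the noisy parity problem in polynomial time. ∎
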